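# Time to Divergence of Norm Based Neural Network Algorithms for Principal Component Analysis of Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how long norm based PCA neurons can run with a constant learning rate $\eta$ before their weights diverge. The inputs are independent Gaussian vectors whose covariance eigenvalues are bounded above and below, $\eta\to0$, and the dimension $n\ge2$ is $O(1/\eta)$. The logarithm of the divergence time is of order $1/\eta$ for Oja's rule. For the 2-norm and infinity norm rules it is of order $\eta^{-1}\log(1/\eta)$, and we find its exact leading term as a function of the whole spectrum. We do the same for the 1-norm rule when $n$ is bounded or of order $1/\eta$. In bounded dimension the exponent of the infinity norm rule equals that of the 1-norm rule and is twice that of the 2-norm rule. When $n$ is of order $1/\eta$, the infinity norm rule loses this factor of two and the 1-norm rule keeps it. The proof rests on a moment inequality for one Hebbian step that holds in every dimension.**

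***Index Terms*— Principal component analysis; Neural network; Stability; Learning rate; Large deviations.**

## I. Introduction

A linear neuron with weight $w(t)\in\mathbb R^n$, input $x(t)$ and output $y(t)=w^T(t)x(t)$ can learn the principal eigenvector of $R=E(xx^T)$ with $O(n)$ operations per sample. Write $w,x,y$ for the current values and $w'$ for the next weight. The classical algorithm is the **OJA rule** [2],

$$w'=w+\eta[xy-y^2w].\tag{1}$$

Two relatives are the **OJAN rule** [3] and the **LUO rule** [4],

$$w'=w+\eta\Big[xy-\frac{y^2}{w^Tw}w\Big],\qquad w'=w+\eta[(w^Tw)xy-y^2w].\tag{2}$$

In a second family the decay term does not depend on the sample:

$$w'=w+\eta[xy-N(w)^pw],\tag{3}$$

where $N$ is a norm. The choice $N^p=\|\cdot\|_2^2$ gives the **2-norm rule** [5], which is stochastic gradient descent for the rank one factorization loss $\frac14\|R-ww^T\|_F^2$. The choice $N^p=\|\cdot\|_1$ gives the **1-norm rule** [6]. Liu, Xing and Nan [1] proposed $N^p=\|\cdot\|_\infty$, the **$\infty$-norm rule**.

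The averaged differential equations of these rules all find the principal direction. The simulation in [1] nevertheless suggested that family (3) is much more stable, and the difference was attributed to the learning rate and to occasional large inputs. The rule of [1] is intended for changing environments, where the learning rate cannot be sent to zero. This raises a basic question, already for stationary inputs: with a constant learning rate, how long does each rule run before it diverges?

Existing theory leaves this open. Deterministic discrete time analysis [7][8] replaces $xx^T$ by $R$, which removes the large inputs. Recent guarantees for streaming PCA, such as [9][10], concern iterations that are normalized after each sample. The growth of the weights under rules of type (2) is known [11]. It is also known that explicit schemes with superlinear drift and Gaussian noise can diverge [12][13]. Large deviation theory gives transition times $e^{c/\eta}$ between bounded regions in fixed dimension [14][15]. Here the unstable region recedes to infinity as $\eta\to0$, and the dimension grows as well under the scaling $\eta\asymp1/n$ used in high dimensional online PCA [10].

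Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $R$, and put

$$q=\max_{0\le\nu\le1/\lambda_1}\Big\{\frac{\nu}{2\eta}-\frac14\sum_{i=1}^n\big(1-\sqrt{1-\nu\lambda_i}\big)^2\Big\}.\tag{4}$$

Suppose that the inputs are independent and Gaussian, the eigenvalues are bounded above and below, and $2\le n=O(1/\eta)$. For $N=\|\cdot\|_r$ and $0<p\le2$, we prove that the divergence time $T$ of (3) satisfies

$$\log T=qH+o\big(\eta^{-1}\log(1/\eta)\big),\qquad H=\frac1p\log\frac1\eta-\Big(\frac12-\frac1r\Big)_+\log n.\tag{5}$$

For $r<2$ we require $n$ to be bounded or of order $1/\eta$. There are three consequences.

1) The three norm based rules outlive the OJA rule, for which we show that $\log T\asymp1/\eta$. This confirms the observation of [1] in the present setting.
2) The norm has no effect on the leading term in bounded dimension. When $n\asymp1/\eta$, however, the lifetime of the $\infty$-norm rule is, on a logarithmic scale, the square root of that of the 1-norm rule.
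3) In high dimension the exponent has a phase transition. An isolated principal eigenvalue affects it only above an explicit threshold.

The general scheme, a Lyapunov function for one bound and a change of measure for the other, is classical [14]. So is the link between tails and moments of random matrix products [16], applied to stochastic gradient descent in [17]. We know of no earlier form of (4), (5) or the inequality in Theorem 1.

## II. Divergence Analysis

The inputs $x(t)$ are independent with law $\mathcal N(0,R)$. We write $\|\cdot\|$ for the Euclidean norm, $\hat w=w/\|w\|$ and $L=\log(1/\eta)$. Fix $K\ge1$, $0<p\le2$ and $1\le r\le\infty$. Except in Theorem 1, we assume

$$K^{-1}\le\lambda_n\le\lambda_1\le K,\qquad 2\le n\le K/\eta,\qquad K^{-1}\|w\|_r\le N(w)\le K\|w\|_r.\tag{A}$$

Positive constants $c,C$ depend only on $K,p,r$, and further dependence is shown by a subscript. The rate $\eta$ is taken sufficiently small in terms of these and any other fixed parameters. Limits are as $\eta\to0$, uniformly under (A).

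Put $\sigma=N(w)^p$ and $u=\eta\sigma$, so that (3) reads $w'=(1-u)w+\eta xy$. The divergence time is

$$T=\min\{t:\sigma(t)\ge\eta^{-3}\}.$$

For (1) and (2) we use the same definition with $\sigma=\|w\|^2$. Define

$$b=\max_{\|w\|=1}N(w),\qquad \rho_0=n^{1/2-1/r},\qquad \rho_1=\eta^{-1/p}/b.$$

A flat vector with $N(w)\asymp1$ has length of order $\rho_0$, while $\rho_1$ is the smallest length at which $u$ can equal one. Since $b\asymp n^{(1/r-1/2)_+}$,

$$u\le(\|w\|/\rho_1)^p,\qquad \log(\rho_1/\rho_0)=H+O(1),\qquad -C\le H\le CL.$$

Unless stated otherwise, (3) starts from any vector with $\eta\le\|w(0)\|\le\rho_0$.

For $0<\nu\le1/\lambda_1$, let $q_\nu$ be the expression in braces in (4). Put $\tau_i=1-\sqrt{1-\nu\lambda_i}$, so that $\nu\lambda_i=\tau_i(2-\tau_i)$. In an eigenbasis of $R$, define

$$A=\operatorname{diag}(a_i),\qquad a_i=\frac{\tau_i}{2-\tau_i},\qquad \|w\|_A^2=w^TAw.$$

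**Theorem 1:** Let $n\ge1$, $\eta>0$ and a positive definite $R$ be arbitrary. If $q_\nu>0$, then for all $w$ and $0<\beta<1$,

$$E\|(I+\eta xx^T)w\|_A^{\beta q_\nu}\le(1-\beta)^{-1/2}\,\|w\|_A^{\beta q_\nu}.\tag{6}$$

*Proof:* Work in the eigenbasis, assume $\|w\|_A=1$, and put $F=\|(I+\eta xx^T)w\|_A^2$. We show that for every real $y$,

$$E\big[F^{q_\nu/2}\mid w^Tx=y\big]\le\exp\Big(\frac{y^2}{2w^TRw}\Big).\tag{7}$$

Conditional Jensen's inequality then gives $EF^{\beta q_\nu/2}\le Ee^{\beta\chi^2/2}$ with $\chi$ standard normal, which is (6).

For $0\le k<1/2$ put $\gamma=1/(1-2k)$ and $\mu=e^{-4k\gamma}$. The ratio $k/\mu$ increases from $0$ to $\infty$, so we may choose $k$ with $k\nu=q_\nu\mu\eta^2y^2$. Treating $y$ as a constant, define

$$\Psi(x)=\frac{q_\nu\mu}{2}\|w+\eta yx\|_A^2+q_\nu\mu\eta y\gamma\,(w^Tx-y).$$

Since $a_i\lambda_i=\tau_i^2/\nu$, Gaussian integration in each coordinate gives

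$$\log Ee^{\Psi}=\frac{q_\nu\mu}{2}\Big[1+k\sum_ia_iw_i^2\frac{(\tau_i+\gamma(2-\tau_i))^2}{1-k\tau_i^2}\Big]-\frac{k\gamma\nu}{\eta}-\frac12\sum_i\log(1-k\tau_i^2).$$

We have

$$\tau_i+\gamma(2-\tau_i)=2\gamma(1-k\tau_i),\qquad (1-k\tau_i)^2\le1-k\tau_i^2,\qquad -\log(1-k\tau_i^2)\le k\gamma\tau_i^2.$$

Moreover $1+4k\gamma^2=1+4k\gamma+8k^2\gamma^2\le1/\mu$. Therefore

$$\log Ee^\Psi\le\frac{q_\nu}{2}\mu(1+4k\gamma^2)-2k\gamma q_\nu\le\frac{q_\nu}{2}(1+\log\mu).\tag{8}$$

Tilting the law of $x$ by $e^\Psi$ gives a Gaussian law with variances $\lambda_i/(1-k\tau_i^2)\ge\lambda_i$. Under this law the density of $w^Tx$ is at most $(2\pi w^TRw)^{-1/2}$. Dividing by the untilted density at $y$, we obtain

$$E\big[e^{q_\nu\mu F/2}\mid w^Tx=y\big]\le Ee^\Psi\cdot\exp\Big(\frac{y^2}{2w^TRw}\Big).$$

Together with (8) and $\log F\le\mu F-1-\log\mu$, this proves (7). ∎

From now on $\nu$ is the maximizer in (4). The derivative

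$$\frac{dq_\nu}{d\nu}=\frac1{2\eta}-\frac14\sum_i\frac{\lambda_i\tau_i}{1-\tau_i}$$

decreases from a positive value to $-\infty$, so it vanishes at the maximizer. Multiplying this equation by $\nu$ gives $q=\frac14\sum_i\tau_i^2/(1-\tau_i)$. Hence the numbers $m_i=\eta\lambda_i/(2(1-\tau_i))$ satisfy

$$\sum_i\tau_im_i=1,\qquad \sum_i\tau_i^2m_i/\lambda_i=2\eta q.\tag{9}$$

Testing (4) with a small constant $\nu$, and using $\nu\lambda_i/2\le\tau_i\le\nu\lambda_i$, we get under (A)

$$c/\eta\le q\le\nu/(2\eta)\le C/\eta,\qquad c\le\tau_i<1,\qquad c\|w\|\le\|w\|_A\le\|w\|.\tag{10}$$

For $r<2$ we also need to know that the inputs spread a concentrated weight vector over many coordinates. For $0<\delta\le1$ define, in the original coordinates,

$$G(w)=\sum_i\sqrt{n\hat w_i^2+\delta^2}\in[0,2n].$$

**Theorem 2:** Suppose $n\ge1/(K\eta)$ and $u\le1/2$. There are constants $\beta_0,C>0$, independent of $\delta$, such that $Ee^{-\beta_0(G(w')-G(w))}\le C$. If also $\|\hat w\|_1\le\delta\sqrt n/2$, this expectation is at most $C\delta^{1/4}+o(1)$ for fixed $\delta$.

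*Proof:* Put $\hat y=\hat w^Tx$ and $\eta'=\eta/(1-u)\in[\eta,2\eta]$. Then $w'$ is proportional to $v=\hat w+\eta'\hat yx$, and $\|v\|\ge1$. Let $\varphi(a)=\sqrt{na^2+\delta^2}$ and $f(v)=\sum_i\varphi(v_i)$. Since $f(v)\le\|v\|G(v)$,

$$G(w')\ge f(v)-2n(\|v\|-1).$$

By convexity, $f(v)=G(w)+n\eta'\hat y\,e^Tx+Z$. Here $e=\nabla f(\hat w)/n$ has length at most one, and $Z$ is a sum of $n$ nonnegative Taylor remainders.

Outside an event of probability $2e^{-n}$, we have $\|x\|^2\le Cn$ and fewer than $n/4$ coordinates satisfy $|x_i|<c_1$. For the second assertion, write $x$ as a $\mathcal N(0,I/K)$ vector plus an independent vector. The failure probability is then at most $2^n(c_1\sqrt K)^{n/4}\le e^{-n}$ for small $c_1$. Outside this event $\|v\|-1\le C\hat y^2/n$, so

$$G(w')-G(w)\ge Z-C\big(\hat y^2+(e^Tx)^2\big).$$

For a small constant $\beta_0$, the Cauchy–Schwarz inequality gives

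$$Ee^{-\beta_0(G(w')-G(w))}\le2e^{-n/2}+C\big(Ee^{-2\beta_0Z}\big)^{1/2}\le C.$$

Now suppose $\|\hat w\|_1\le\delta\sqrt n/2$. Outside the exceptional event, at least $n/4$ indices have both $|\hat w_i|\le\delta/\sqrt n$ and $|x_i|\ge c_1$. Since $\varphi''\ge cn/\delta$ on $[-2\delta/\sqrt n,2\delta/\sqrt n]$, these indices give $Z\ge c\min(\hat y^2/\delta,n\delta)$. Thus $Ee^{-2\beta_0Z}\le C\sqrt\delta+o(1)$. ∎

**Theorem 3:** Assume (A) and

$$r\ge2,\quad\text{or}\quad n\le K,\quad\text{or}\quad n\ge1/(K\eta).\tag{B}$$

For fixed $0<\varepsilon<1/2$ and all $t\ge0$, rule (3) satisfies

$$P(T\le t)\le(t+1)\exp\big(-(1-\varepsilon)qH+C_\varepsilon/\eta\big).\tag{11}$$

*Proof:* Write $w'=(1-u)(I+\eta'xx^T)w$ with $\eta'=\eta/(1-u)$. Replacing $\eta$ by $\eta'$ while keeping $\nu$ leaves $A$ unchanged and replaces $q_\nu$ by $q-u\nu/(2\eta)$. By (10), this is at least $(1-\varepsilon/4)q$ when $u\le u_0$, for a small constant $u_0=u_0(\varepsilon)\le1/2$. Theorem 1 then gives, for $q/2\le m'\le(1-\varepsilon/2)q$,

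$$E\big(\|w'\|_A/\|w\|_A\big)^{m'}\le2\varepsilon^{-1/2}(1-u)^{m'}\le2\varepsilon^{-1/2}e^{-c\sigma}.\tag{12}$$

Put $m=(1-\varepsilon)q$. We construct a function $W$ such that

$$e^{-Cn}\|w\|_A^m\le W(w)\le\|w\|_A^m,\qquad EW(w')\le W(w)+(C_\varepsilon\rho_0)^m\ \text{ when }u\le u_0.\tag{13}$$

If $r\ge2$ or $n\le K$, take $W=\|w\|_A^m$. By (12), $EW(w')\le W(w)$ unless $\sigma\le C_\varepsilon$. In the latter case $\|w\|\le C_\varepsilon\rho_0$, and (13) again follows from (12).

In the remaining case, let $h$ be the Hölder conjugate of $(1-\varepsilon/2)/(1-\varepsilon)$, and take $W=\|w\|_A^me^{-\beta_0G(w)/h}$. Then

$$\frac{EW(w')}{W(w)}\le2\varepsilon^{-1/2}e^{-c\sigma}\big(Ee^{-\beta_0(G(w')-G(w))}\big)^{1/h}.$$

By Theorem 2 we can fix $\delta=\delta(\varepsilon)$ so that this ratio is at most one whenever $\|\hat w\|_1\le\delta\sqrt n/2$. For all other $w$ the ratio is at most $C_\varepsilon e^{-c\sigma}$, and

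$$N(w)\ge cn^{1/r-1}\|w\|_1\ge c\delta\|w\|/\rho_0.$$

So the ratio exceeds one only if $\|w\|\le C_\varepsilon\rho_0$, which proves (13).

Let $S\le T$ be the first time at which $u>u_0$. By (13), $EW(w(t\wedge S))\le(t+1)(C_\varepsilon\rho_0)^m$. At time $S$ we have $\|w\|\ge u_0^{1/p}\rho_1$. Markov's inequality gives (11), because $m+n\le C/\eta$. ∎

For the opposite bound we exhibit a route to divergence. Rule (3) commutes with $w\mapsto-w$, so the sign of the weight can be ignored.

**Theorem 4:** Let $w\ne0$, and let $\phi_R$ be the density of $\mathcal N(0,R)$.

(a) Put $\Delta=v-(1-u)w$. If $\zeta^2=\eta\Delta^Tw>0$, with $\zeta>0$, the density of $w'$ at $v$ is $\zeta^{-n}\phi_R(\Delta/\zeta)$.

(b) If $u\le1$, $\|v\|\le20\|w\|$ and $v^Tw\ge\frac32\|w\|^2$, this density is at least $e^{-C/\eta}/\operatorname{vol}B(0,\|w\|)$.

(c) If $\|w\|\le\rho_1/5$, the law of the weight two steps later dominates, up to sign, $e^{-C/\eta}$ times the uniform law on the shell $10\|w\|\le\|v\|\le20\|w\|$.

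*Proof:* The map $x\mapsto\Delta=\eta(w^Tx)x$ has the two preimages $\pm\Delta/\zeta$ and absolute Jacobian determinant $2\zeta^n$. This proves (a).

In (b) we have $\zeta^2\asymp\eta\|w\|^2$ and $\|\Delta\|\le21\|w\|$. Also $\operatorname{vol}B(0,\rho)\ge(\rho^2/n)^{n/2}$. The density times the volume is therefore at least $(C\eta n)^{-n/2}e^{-C/\eta}$, and (b) follows from $n\le K/\eta$.

For (c), take $v$ in the shell with $v^Tw\ge0$. Every point $v_1$ within distance $\|w\|/10$ of $2(w+\|w\|\hat v)$ satisfies the hypotheses of (b) for both moves $w\to v_1$ and $v_1\to v$. Integrating over $v_1$ loses only a factor $C^n$. ∎

**Theorem 5:** Under (A), rule (3) satisfies $\log ET\le qH+o(L/\eta)$, and $\|w(t)\|\to\infty$ with probability one.

*Proof:* Fix a small $s>0$ and put $\kappa=s^{3/p}$. Call a state *active* if $\sigma\ge1/(4K)$. Steps 1–3 will show that from every active state,

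$$P(T\le\eta^{-2})\ge\pi:=\exp\big(-qH-CsL/\eta-C_s/\eta\big).\tag{14}$$

*Step 1: growth to length $\eta^s\rho_0$.* Suppose $\rho=\|w\|\le\eta^s\rho_0$. By Theorem 4(c), at the cost of a factor $e^{-C/\eta}$, we may start from a vector $v_0$ that is uniform on the shell. Run $M=\lceil1/(s\eta)\rceil$ further steps.

Consider the law $Q$ under which $x(j)=\sqrt{1-\min(u(j),\eta)}\,\tilde x_j$, with independent $\tilde x_j\sim\mathcal N(0,R)$. Its relative entropy with respect to the true law is at most $Mn\eta^2\le C_s$. An event of $Q$-probability at least $1/2$ therefore has true probability at least $c_s$.

Let $X_j=(I+\eta\tilde x_{j-1}\tilde x_{j-1}^T)\cdots(I+\eta\tilde x_0\tilde x_0^T)$ and $v_j=X_jv_0$. As long as $u\le\eta$,

$$w(j)=v_j\prod_{i<j}(1-u(i)).\tag{15}$$

For a unit vector $e$ and a fixed positive integer $l$,

$$E\|(I+\eta xx^T)e\|^{2l}=E\big(1+\eta(e^Tx)^2(2+\eta\|x\|^2)\big)^l\le1+C_l\eta.$$

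The matrix $X_j^T$ has the law of $X_j$ and is independent of the rotation invariant vector $v_0$. Hence $E|e^Tv_j|^{2l}\le C_{l,s}(\rho^2/n)^l$ for $j\le M$. Take $l>3/s$. A union bound over coordinates and times shows that, with $Q$-probability $1-o(1)$,

$$\max_{j\le M}\|v_j\|_\infty\le\eta^{-s/2}\rho/\sqrt n,\qquad\text{and so}\qquad \max_{j\le M}N(v_j)\le K\eta^{s/2}.$$

On this event, induction shows that (15) holds throughout, with $u=o(\eta)$ and with the product at least $1/2$.

Also $\|v_{j+1}\|\ge(1+\eta\chi_j^2/K)\|v_j\|$, where the $\chi_j=v_j^T\tilde x_j/(v_j^TRv_j)^{1/2}$ are independent standard normals. Thus $\|v_M\|\ge e^{1/(2Ks)}\|v_0\|$ with $Q$-probability $1-o(1)$.

One such block multiplies the length by at least $e^{1/(2Ks)}$ with true probability at least $c_se^{-C/\eta}\ge e^{-2C/\eta}$. An active state has length at least $c/b$, so $CsL+1$ blocks suffice. We exceed length $\eta^s\rho_0$ with probability at least $e^{-C(sL+1)/\eta}$.

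*Step 2: growth to length $\kappa\rho_1$.* Suppose $\eta^s\rho_0\le\|w\|<\kappa\rho_1$. In the eigenbasis put $D=\operatorname{diag}(\tau_i)$, and define $z^*$ with positive coordinates by

$$(z_i^*)^2=\frac{\eta s\lambda_i}{(1+s)^2-(1+s\tau_i)^2}\in\Big[\frac{m_i}{1+s},\,m_i\Big].$$

By (9) and (10), $\|z^*\|\asymp1$. Put $\ell_j=15(1+s)^j\|w\|/\|z^*\|$. By Theorem 4(c), with probability at least $e^{-C_s/\eta}$ we reach, up to sign, a weight $\ell_0z_0$ with $\|z_0-z^*\|\le s$. Let $J$ be the first index with $\ell_J\ge2\kappa\rho_1$. Then

$$sJ\le H+CsL+C.\tag{16}$$

We compare the next $J$ steps with the Gaussian process $w(j)=\ell_jz_j$ defined by

$$(1+s)z_{j+1}=(I+sD)z_j+\sqrt{\eta s}\,g_j,\qquad g_j\sim\mathcal N(0,R)\text{ independent}.\tag{17}$$

If $z_0=z^*$, the coordinates of $z_j$ are independent Gaussians with second moments $(z_i^*)^2$ and variances at most $\eta sj\lambda_i$. A diagonal quadratic form in $z_j$ with bounded coefficients then has variance $O(\eta L)$. Changing $z_0$ by at most $s$ changes each $z_j$ by at most $s$, because $(I+sD)/(1+s)$ is a contraction. By (9) and Chebyshev's inequality, with probability $1-o(1)$ we have, for all $j\le J$,

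$$z_j^TDz_j=1+O(s),\qquad z_j^TDR^{-1}Dz_j=2\eta q+O(s).\tag{18}$$

In particular $1/2\le\|z_j\|\le C$. Thus $\|w(J)\|\ge\kappa\rho_1$, and $u(j)\le(C\kappa)^p\le s^2$ for $j<J$.

Write $|v|_*^2=v^TR^{-1}v$ and $d_j=\sqrt{s/\eta}\,(D+s^{-1}u(j)I)z_j$. On (18) we have $|d_j|_*^2=2qs+O(s^2/\eta)$. Given $z_j$ satisfying (18), each of the inequalities

$$\big||g_j|_*^2-n\big|\le s^2/\eta,\qquad |g_j^TR^{-1}d_j|\le s^2/\eta,\qquad \sqrt{\eta/s}\,|g_j^Tz_j|\le s\tag{19}$$

fails with probability at most $C_s\eta$. So (18) and (19) hold throughout with probability at least $1/2$.

Along such a path, the quantities in Theorem 4(a) are $\Delta=\ell_j\sqrt{\eta s}\,(g_j+d_j)$ and $\zeta^2=\ell_j^2\eta s\,\theta_j$, where

$$\theta_j=z_j^TDz_j+s^{-1}u(j)\|z_j\|^2+\sqrt{\eta/s}\,g_j^Tz_j=1+O(s).$$

The logarithm of the ratio of the true transition density to that of (17) is

$$-\frac n2\log\theta_j-\frac{|g_j+d_j|_*^2}{2\theta_j}+\frac{|g_j|_*^2}{2}=-qs+O(s^2/\eta).$$

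Here we used (19), $n\le K/\eta$ and $\log\theta_j+1/\theta_j-1=O(s^2)$. These paths therefore have true probability at least $\frac12\exp(-J(qs+Cs^2/\eta))$. By (16), this is at least $\exp(-qH-CsL/\eta-C/\eta)$.

*Step 3: runaway.* Suppose $\|w\|\ge\kappa\rho_1$. If $u<(\kappa/3)^p$, then $N(w)<b\|w\|/3$. Choose a unit vector $e$ with $N(e)=b$ and $e^Tw\ge0$. By Theorem 4(b), with probability at least $e^{-C/\eta}$ the next weight lies within $\|w\|/10$ of $2(w+\|w\|e)$, and then $N(w')\ge b\|w\|$. So we may assume $u\ge(\kappa/3)^p$.

Choose a vector $f$ of dual norm one with $f^Tw=N(w)$. Then $N(w)\le\|f\|\|w\|\le C\sqrt n\,N(w)$, and

$$N(w')\ge\big|(1-u)N(w)+\eta(f^Tx)y\big|.\tag{20}$$

For jointly Gaussian standard normals, Slepian's inequality gives, after a change of sign if necessary,

$$P(|\chi_1|\ge a,\ |\chi_2|\ge a)\ge P(\chi_1\ge a)^2.\tag{21}$$

If $u<4$, then (20) and (21) with $a^2=C_s/\eta$ show that one step produces $u\ge4$ with probability at least $e^{-C_s/\eta}$.

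If $u\ge4$, Markov's inequality gives $P(\eta|f^Tx||y|>uN(w)/4)\le C\sqrt\eta/u$. Outside this event, (20) gives $u'\ge u(u/2)^p$. The failure probabilities sum geometrically. Hence, with probability at least $1-C\sqrt\eta$, this growth continues forever, and $T$ is reached within $CL$ steps.

The three steps together take at most $C_sL/\eta\le\eta^{-2}$ iterations, which proves (14).

*Step 4: repeated attempts.* Let $Y_1$ be the expected number of active times before $T$. By (14) and the Markov property, $Y_1\le2\eta^{-2}/\pi$.

At an inactive state, $\|w'\|/\|w\|\ge1-u+\eta(\hat w^Tx)^2$, so $\log\|w\|$ has drift at least $c\eta$. At any state, a unit vector $e\perp w$ gives

$$\|w'\|/\|w\|\ge\eta|\hat w^Tx||e^Tx|,\tag{22}$$

so the drift is at least $-2L$ and $w'\ne0$ almost surely.

Put $Y=E(T\wedge t)$. We have $\|w(T\wedge t)\|\le\eta^{-C}\big(1+\sum_{j<T\wedge t}\|x(j)\|^2\big)$. Jensen's inequality and Wald's identity now give

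$$\log\|w(0)\|+c\eta(Y-Y_1)-2LY_1\le E\log\|w(T\wedge t)\|\le CL+\log(1+Y).$$

Since $\log(1+Y)\le c\eta Y/2+CL$, letting $t\to\infty$ yields $ET\le\eta^{-4}/\pi$. As $s$ is arbitrary, the first assertion follows.

The same inequality gives $ET<\infty$ from every nonzero state. Each visit to $\{u\ge4\}$ starts a permanent runaway with probability at least $1/2$, so divergence is almost sure. ∎

**Theorem 6:** Assume (A), (B) and $\eta\le\|w(0)\|\le n^{1/2-1/r}$. Then rule (3) satisfies

$$\frac\eta L\,(\log T-qH)\to0\ \text{ in probability},\qquad \frac\eta L\,(\log ET-qH)\to0.$$

*Proof:* Since $u(0)\le C$, we have $T\ge1$. Theorem 3 shows that $\log T\ge(1-\varepsilon)qH-\varepsilon L/\eta$ with probability tending to one. As $\varepsilon$ is arbitrary, this gives both lower bounds. Theorem 5 and Markov's inequality give both upper bounds. ∎

We finish with the OJA type rules. The argument for (2) is the known orthogonality argument [11].

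**Theorem 7:** Assume (A) and $\|w(0)\|=1$. For the OJA rule, $e^{c/\eta}\le T\le e^{C/\eta}$ with probability tending to one. For the OJAN and LUO rules, $ET\le CL/\eta^2$.

*Proof:* For (1), put $\xi=\eta y^2$. Then

$$\sigma'=(1-\xi)^2\sigma+2\xi(1-\xi)+\xi\eta\|x\|^2.$$

If $\xi\le1$ and $\eta\|x\|^2\le C_0$, the bound $\sigma\le2+C_0$ is preserved. For a suitable constant $C_0$, while this bound holds, the two conditions fail with probability at most $e^{-c/\eta}$ per step. A union bound gives the lower estimate.

Now call a state active if $\sigma\ge1/2$. Inequality (22) holds for (1) as well. By (21), one step leads from an active state to $\sigma\ge2$ with probability at least $e^{-C/\eta}$. Taking the component along $w$ gives

$$\|w'\|/\|w\|\ge\big|1+\eta(\hat w^Tx)^2(1-\sigma)\big|.\tag{23}$$

For $\sigma\ge2$ the length at least doubles if $\eta(\hat w^Tx)^2\ge6/\sigma$, an event of probability at least $ce^{-C/(\eta\sigma)}$. Along successive doublings $\sum1/\sigma$ is bounded. Thus $T$ is reached within $CL$ steps with probability at least $e^{-C/\eta}$. At inactive states, (23) gives $\log\|w\|$ a drift of at least $c\eta$. Step 4 of the preceding upper bound applies and gives $ET\le e^{C/\eta}$.

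For (2), the increment is orthogonal to $w$. Hence $\sigma\ge1$ at all times, and $\sigma'/\sigma\ge1+\eta^2(\hat w^Tx)^2(e^Tx)^2$ for a unit vector $e\perp w$. By (21), each step increases $\log\sigma$ by at least $c\eta^2$ with probability at least $c$. This gives $ET\le CL/\eta^2$. ∎

## III. Numerical Examples

The values in this section are evaluated from the theorems. No simulation is reported.

For bounded $n$, formula (4) gives $q=1/(2\eta\lambda_1)+O(1)$. For $n\asymp1/\eta$ we have $L=\log n+O(1)$. The leading behavior of $\log T$ is therefore as follows.

| Rule | $n$ bounded | $n\asymp1/\eta$ |
|---|---|---|
| OJAN, LUO | $O(L)$ | $O(\log n)$ |
| OJA | $\Theta(1/\eta)$ | $\Theta(n)$ |
| 2-norm | $L/(4\lambda_1\eta)$ | $\frac12q\log n$ |
| $\infty$-norm | $L/(2\lambda_1\eta)$ | $\frac12q\log n$ |
| 1-norm | $L/(2\lambda_1\eta)$ | $q\log n$ |

The OJAN rule is homogeneous in $w$, so its overflow can be removed by rescaling without affecting the direction.

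The $2\times2$ matrix printed in [1] has diagonal entries $10$ and off-diagonal entries $9$, so its eigenvalues are $19$ and $1$. For Gaussian inputs with this covariance, $\log T\sim L/(38\eta)$ for the $\infty$-norm and 1-norm rules, and $\log T\sim L/(76\eta)$ for the 2-norm rule.

The proof explains the change of ranking in high dimension. The infinity norm hardly resists the growth of a flat weight vector until its length is about $\sqrt n$. A single large input can later move a fixed fraction of the length onto one synapse. The first half of the logarithmic distance to instability is thus covered at negligible cost. The 1-norm is largest on flat vectors, and Theorem 2 shows that the inputs themselves push the weights away from concentrated ones.

Next let $\lambda_1=\lambda\ge1$, let all other eigenvalues equal one, and let $\eta n\to\alpha>0$. With $\tau=1-\sqrt{1-\nu}$, the limit of $\eta q$ is the maximum of $\tau-(2+\alpha)\tau^2/4$ over $0\le\tau\le1-\sqrt{1-1/\lambda}$. Hence

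$$\eta q\to\begin{cases}\dfrac1{2+\alpha},&\lambda\le1+\dfrac{\alpha^2}{4(1+\alpha)},\\[3mm]\dfrac1{2\lambda}-\dfrac\alpha4\Big(1-\sqrt{1-1/\lambda}\Big)^2,&\text{otherwise.}\end{cases}\tag{24}$$

Below the threshold, the principal eigenvalue has no effect on the exponent. For $\alpha=2$, the limit is $0.25$ for all $\lambda\le4/3$, about $0.207$ for $\lambda=2$, and about $0.116$ for $\lambda=4$.

## IV. Conclusion

For independent Gaussian inputs with well conditioned covariance and dimension $O(1/\eta)$, we have found the leading term of the logarithm of the divergence time of the 2-norm and $\infty$-norm rules. The same result holds for the 1-norm rule when the dimension is bounded or of order $1/\eta$. These rules outlive the OJA rule by a logarithmic factor in the exponent. The infinity norm is as good as any fixed norm in bounded dimension, but when $n\asymp1/\eta$ it attains only half the exponent of the 1-norm.

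We have not determined the constant for the OJA rule, or the exponent of the 1-norm rule for $1\ll n\ll1/\eta$. Heavy tailed and dependent inputs are also not covered. The error term in (5) is asymptotic, so the formula should not be read as a precise prediction at moderate learning rates.
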